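\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\boldsymbol}
\newcommand{\kP}{k_{\mathrm P_i}}
\newcommand{\kQ}{k_{\mathrm Q_i}}
\newcommand{\tP}{\tau_{\mathrm P_i}}
\newcommand{\tQ}{\tau_{\mathrm Q_i}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Exact Cluster-Based Small-Signal Stability Certificates for Lossless Grid-Forming Inverter Networks without Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

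\begin{document}
\maketitle

\begin{abstract}
Rathnayake and Geng showed how to check the stability of a droop-controlled inverter network one cluster at a time. Their conditions are sufficient only, and they concern a voltage subsystem obtained by setting all line angles to zero. This paper gives cluster-wise conditions that are necessary and sufficient for the fully coupled linearization. They hold for every partition of a connected, lossless, inductive and reciprocal network, at any synchronized operating point with line angles below $\pi/2$. Each tie line receives a positive weight, and each cluster solves a symmetric eigenvalue problem of its own size. If all eigenvalues are below one, the network is stable. Otherwise the $r$ failing modes are numbered across the network, and stability is equivalent to one balance equation and one $r\times r$ matrix inequality per cluster, in variables shared only by neighbors. On the decoupled model, the local case $r=0$ with explicit weights accepts everything that the cyclic small-gain certificate accepts under any normalization; with optimized weights it is exact on every partition. We also prove that the local case is optimal, apart from eigenvalues equal to one, among all tests in which clusters have no trusted names and see only their own data and their individual tie lines, whatever messages these lines carry. Closed-form examples show that the certified range of droop gains can grow by an unbounded factor.
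\end{abstract}

\section{Introduction}

Grid-forming (GFM) inverters are taking over the regulation of frequency and voltage from synchronous machines. The networks they form are run by several parties, none of which may hold the whole model. A stability certificate is therefore most useful when each party can verify its own share.

For lossless networks with droop control, the centralized question is settled. Schiffer et al.\ \cite{Schiffer} proved that positivity of the Hessian of an energy function implies stability. Ba\v ci\'c et al.\ \cite{Bacic} proved that it is also necessary, and separated the contribution of the cycles of the network. At the other end of the scale there are sufficient conditions for single nodes or lines, both for the decoupled model \cite{Siahaan} and for the coupled one \cite{Niehues,Wang,Bacic}. Frequency-domain certificates for more detailed devices can be sought by semidefinite programming \cite{Gorbunov}. Rathnayake and Geng \cite{RG} introduced the intermediate scale. Their main theorem states that the decoupled voltage subsystem is exponentially stable if, in each cluster of an arbitrary partition, all products of node-to-node gains along internal cycles and along paths leaving the cluster are below one.

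That theorem leaves three questions open. Can the decoupling be removed? Can cluster-wise conditions be necessary as well as sufficient? What is the best that clusters can certify without any network-wide coordination? The first question matters because the decoupled test can accept an unstable network (Section~\ref{sec:ex}). We answer all three for the network model of \cite{RG} with reciprocal couplings. Reciprocity is assumed in \cite{RG} for the angle subsystem, though not for the voltage theorem.

The starting point is to write the Hessian as a sum of cluster forms and one sum of two squares per tie line. Dropping the squares gives a local test. When some clusters fail it, the squares can be restored exactly, at a cost governed by the number $r$ of failing modes. Theorem~\ref{thm:main} is the resulting necessary and sufficient criterion. Its verification is cluster by cluster. For $r>0$ it needs a common numbering of the failing modes, and finding the certificate may take repeated exchanges between neighbors.

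The other results concern the size of $r$. With unit weights it is at most the number of inverters that violate the strict form of the node-level bound of \cite{Niehues}, and it cannot increase when clusters merge (Proposition~\ref{prop:count}). On the decoupled model it is zero, for explicit weights, whenever the certificate of \cite{RG} holds (Proposition~\ref{prop:RG}). For a stable network it can be made zero if no cycle through a tie line contains a line with nonzero angle (Theorem~\ref{thm:tight}). Finally, Theorem~\ref{thm:complete} considers all valid tests, of any functional form, that use only a cluster's own data and its individual tie lines, without trusted names. It shows that each is dominated by our local test, up to the boundary case of an eigenvalue equal to one.

Several tools are borrowed. Completing the square on each line appears in \cite{Bacic,Wang}, and the tie weights are the device behind scaled diagonal dominance. The proof of Theorem~\ref{thm:main} combines a finite-rank correction, as in Weinstein's intermediate problems \cite{Weinstein}, with the complementary energy principle \cite{Prager}. Selecting modes by local eigenvalue problems is familiar from domain decomposition \cite{Spillane}, and solving a network by tearing it goes back to Kron \cite{Kron}. The closest antecedent of Theorem~\ref{thm:complete} is the result of Ruozzi and Tatikonda \cite{Ruozzi} that a symmetric matrix is positive definite on all graph covers exactly when it is scaled diagonally dominant with positive diagonal. Defeating anonymous algorithms with covers is Angluin's idea \cite{Angluin}. A related converse for dissipativity on acyclic networks is in \cite{Jokic}. Peng and Liu \cite{Peng} characterize the best certificate for a given information structure abstractly, as a worst case over indistinguishable systems. Our contribution is the exact cluster-wise criterion for the coupled model and the explicit description of its best local tests.

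Section~\ref{sec:model} states the model, and Section~\ref{sec:crit} gives the criterion. Section~\ref{sec:opt} treats optimality, Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Modeling and Linearization}\label{sec:model}

\subsection{Network and Node Model}

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\dagger$ denotes the pseudoinverse, and $\bs e_i$ is the $i$th unit vector. A quadratic form and its symmetric matrix share a letter, the matrix being in bold. A maximum over the empty set is zero.

The inverters are the nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, of a simple graph with line set $\mathcal E$ and neighbor sets $\N_i$.

\begin{assumption}[Network]\label{as:net}
The graph is connected and the network is lossless, inductive and reciprocal. The line susceptances have magnitudes $b_{ik}=b_{ki}>0$, and the self-susceptances have magnitudes $b_{ii}\ge\sum_{k\in\N_i}b_{ik}$.
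\end{assumption}

With $\theta_{ik}=\phi_i-\phi_k$, the injections and the droop laws are
\begin{gather*}
P_i=\sum_{k\in\N_i}b_{ik}V_iV_k\sin\theta_{ik},\qquad
Q_i=b_{ii}V_i^2-\sum_{k\in\N_i}b_{ik}V_iV_k\cos\theta_{ik},\\
\dot\phi_i=\omega_i,\quad
\tP\dot\omega_i=\omega^{\rm d}-\omega_i-\kP(P_i-P_i^{\rm d}),\quad
\tQ\dot V_i=V_i^{\rm d}-V_i-\kQ(Q_i-Q_i^{\rm d}).
\end{gather*}
All gains and time constants are positive.

\begin{assumption}[Operating point]\label{as:op}
There is a synchronized solution with constant $V_i>0$ and constant angle differences such that $\cos\theta_{ik}>0$ on every line.
\end{assumption}

These two assumptions follow from Assumptions 1--3 and 5 of \cite{RG}. From now on $V_i$, $\phi_i$ and $\theta_{ik}$ denote operating values in the rotating frame. Any such values form an operating point for suitable setpoints, and the setpoints do not enter the linearization.

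\subsection{Linearization around the Synchronized Operating Point}

Put $\psi_i=\delta\phi_i$, $u_i=\delta V_i/V_i$, $\bs x=\col(\bs\psi,\bs u)$, and
\[
w_{ik}=b_{ik}V_iV_k,\quad c_{ik}=\cos\theta_{ik},\quad t_{ik}=\tan\theta_{ik},\quad
a_{ik}=\frac{w_{ik}}{c_{ik}},\quad d_i=\frac{V_i}{\kQ}+2b_{ii}V_i^2 .
\]
Define $H(\bs x)=\sum_id_iu_i^2-\sum_{\{i,k\}\in\mathcal E}g_{ik}(\bs x)$, where
\begin{align}
g_{ik}&=w_{ik}c_{ik}\big[(u_i+u_k)^2-2t_{ik}(\psi_i-\psi_k)(u_i+u_k)-(\psi_i-\psi_k)^2\big]\notag\\
&=a_{ik}(u_i+u_k)^2-w_{ik}c_{ik}\big[\psi_i-\psi_k+t_{ik}(u_i+u_k)\big]^2.\label{eq:g}
\end{align}
Differentiation gives $\frac12\partial_{\psi_i}H=\delta P_i$ and $\frac12\partial_{u_i}H=\delta Q_i+V_iu_i/\kQ$. The full linearization is therefore
\begin{equation}\label{eq:lin}
\dot\psi_i=\delta\omega_i,\qquad
\tP\,\delta\dot\omega_i=-\delta\omega_i-\tfrac12\kP\,\partial_{\psi_i}H,\qquad
\tQ V_i\dot u_i=-\tfrac12\kQ\,\partial_{u_i}H.
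\end{equation}
A \emph{rotation} is a vector $\bs x$ with $\bs\psi$ constant and $\bs u=\bs0$. The network is \emph{stable} if \eqref{eq:lin} is exponentially stable modulo rotations. The \emph{decoupled model} of \cite{RG} is \eqref{eq:lin} with every $\theta_{ik}$ replaced by zero.

\begin{lemma}[\cite{Schiffer,Bacic}]\label{lem:H}
The network is stable if and only if $H(\bs x)>0$ for every $\bs x$ that is not a rotation.
\end{lemma}

\section{Cluster-Based Stability Criterion}\label{sec:crit}

Partition $\mathcal V$ into clusters $\A_1,\dots,\A_m$. We take each cluster to be connected. This loses nothing: a disconnected cluster runs the tests below on each of its components, and it satisfies the conditions of \cite{RG} exactly when its components do. Let $\mathcal E_\alpha$ be the set of lines inside $\A_\alpha$. The other lines are \emph{tie lines}, and $\T_\alpha$ is the set of ordered pairs $(i,k)$ with $i\in\A_\alpha$ and $k\in\N_i\setminus\A_\alpha$. Write $\bs x_\alpha$ for the restriction of $\bs x$ to $\A_\alpha$, and $\bs o_\alpha=\col(\bs1,\bs0)$ for the unit rotation of the cluster.

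\begin{definition}[Tie weights and cluster forms]
\emph{Tie weights} are numbers $\rho_{ik}>0$ on the ordered tie lines with $\rho_{ik}\rho_{ki}=1$. Given such weights, set
\begin{gather*}
G_\alpha(\bs x_\alpha)=\sum_{\{i,k\}\in\mathcal E_\alpha}g_{ik}+\sum_{(i,k)\in\T_\alpha}a_{ik}(1+\rho_{ik})u_i^2,\qquad
H_\alpha=\sum_{i\in\A_\alpha}d_iu_i^2-G_\alpha,\\
\bs p_{ik}=\bs P_{ik}\bs x_\alpha=\col\Big(\sqrt{a_{ik}\rho_{ik}}\,u_i,\ \sqrt{w_{ik}c_{ik}}\,(\psi_i+t_{ik}u_i)\Big),\qquad (i,k)\in\T_\alpha .
\end{gather*}
\end{definition}

Since $t_{ki}=-t_{ik}$, equation \eqref{eq:g} gives $g_{ik}=a_{ik}(1+\rho_{ik})u_i^2+a_{ik}(1+\rho_{ki})u_k^2-\|\bs p_{ik}-\bs p_{ki}\|^2$ on a tie line. Hence
\begin{equation}\label{eq:split}
H(\bs x)=\sum_\alpha H_\alpha(\bs x_\alpha)+\sum_{\text{tie lines }\{i,k\}}\|\bs p_{ik}-\bs p_{ki}\|^2 .
\end{equation}

Each cluster can eliminate its own angles. Write $G_\alpha=\bs u^\top\bs W_\alpha\bs u-2\bs\psi^\top\bs N_\alpha\bs u-\bs\psi^\top\bs L_\alpha\bs\psi$. Here $\bs L_\alpha$ is the Laplacian of the cluster with weights $w_{ik}c_{ik}$, and $\bs1^\top\bs N_\alpha=\bs0$. With $\bs D_\alpha=\diag(d_i)_{i\in\A_\alpha}$ and $\bs S_\alpha=\bs W_\alpha+\bs N_\alpha^\top\bs L_\alpha^\dagger\bs N_\alpha$,
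\begin{equation}\label{eq:reduce}
H_\alpha=\bs u^\top(\bs D_\alpha-\bs S_\alpha)\bs u+\big\|\bs L_\alpha^{1/2}(\bs\psi+\bs L_\alpha^\dagger\bs N_\alpha\bs u)\big\|^2 .
\end{equation}

\begin{definition}[Intra-cluster index and failing modes]\label{def:modes}
Let $\bs S_\alpha\bs v_j=\mu_j\bs D_\alpha\bs v_j$, with the $\bs v_j$ orthonormal with respect to $\bs D_\alpha$. The \emph{intra-cluster index} is
\[
\Lambda_\alpha=\max_j\mu_j=\max\{G_\alpha(\bs x_\alpha):\bs u^\top\bs D_\alpha\bs u=1\}.
\]
Mode $j$ \emph{fails} if $\mu_j\ge1$. Let $\nu_\alpha$ be the number of failing modes of the cluster, and $r=\sum_\alpha\nu_\alpha$. Define
\[
\bs C_\alpha\bs x_\alpha=\col\big(\sqrt{\mu_j}\,\bs v_j^\top\bs D_\alpha\bs u\big)_{j:\,\mu_j\ge1},\qquad
\bs K_\alpha=\bs H_\alpha+\bs C_\alpha^\top\bs C_\alpha .
\]
\end{definition}

Adding $\bs C_\alpha^\top\bs C_\alpha$ replaces each coefficient $1-\mu_j\le0$ in \eqref{eq:reduce} by $1$. Thus $\bs K_\alpha\succeq0$, with kernel spanned by $\bs o_\alpha$. All these quantities depend only on the data of the cluster, the susceptances and weights of its tie lines, and the phasors at their far ends.

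\begin{definition}[Inter-cluster multipliers]
Number the failing modes of all clusters $1,\dots,r$. Let $\bs E_\alpha\in\R^{\nu_\alpha\times r}$ select the coordinates owned by cluster $\alpha$, so that $\sum_\alpha\bs E_\alpha^\top\bs E_\alpha=\bs I_r$. \emph{Multipliers} are matrices $\bs Y_{ik}=-\bs Y_{ki}\in\R^{2\times r}$ on the tie lines. They determine
\[
\bs F_\alpha=\bs C_\alpha^\top\bs E_\alpha-\sum_{(i,k)\in\T_\alpha}\bs P_{ik}^\top\bs Y_{ik},\qquad
\bs\Gamma_\alpha=\bs F_\alpha^\top\bs K_\alpha^\dagger\bs F_\alpha+\frac12\sum_{(i,k)\in\T_\alpha}\bs Y_{ik}^\top\bs Y_{ik}.
\]
\end{definition}

\subsection{Cluster-Based Stability Certification}

\begin{theorem}[Exact cluster-based criterion]\label{thm:main}
Let Assumptions \ref{as:net} and \ref{as:op} hold, and fix any partition and any tie weights.
\begin{itemize}
\item[(i)] \textbf{Local case.} If $\Lambda_\alpha<1$ for every cluster, that is, if $r=0$, then the network is stable.
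\item[(ii)] \textbf{General case.} If $r\ge1$, the network is stable if and only if there are multipliers $\bs Y_{ik}$, and symmetric $r\times r$ matrices $\bs X_{\alpha\beta}=-\bs X_{\beta\alpha}$ for adjacent clusters, such that every cluster satisfies
\begin{align}
\bs o_\alpha^\top\bs F_\alpha&=\bs0,\label{eq:bal}\\
\bs\Gamma_\alpha+\sum_{\beta\text{ adjacent to }\alpha}\bs X_{\alpha\beta}&\prec\bs E_\alpha^\top\bs E_\alpha.\label{eq:inter}
\end{align}
\end{itemize}
In case (ii), among the multipliers satisfying \eqref{eq:bal} for all $\alpha$, one choice minimizes $\sum_\alpha\bs\Gamma_\alpha$ in the semidefinite order. The network is stable if and only if the largest eigenvalue $\Omega_*$ of this minimum is below one.
\end{theorem}

The proofs of this and all later statements are in the Appendix.

\begin{remark}[Information exchange]
A tie line carries one weight and $2r$ further numbers. The matrices $\bs X_{\alpha\beta}$ are needed only on a spanning tree of the graph of clusters. Equation \eqref{eq:bal} is a current law: the second rows of the matrices $\sqrt{w_{ik}c_{ik}}\,\bs Y_{ik}$ sum to zero at each cluster. The best multipliers minimize $\sum_\alpha\operatorname{tr}\bs\Gamma_\alpha$ subject to these laws. This is a strictly convex quadratic program, and each of its terms and constraints involves the tie lines of one cluster. Any feasible point gives an upper bound on $\Omega_*$, so one may first try multipliers supported near the failing clusters. A passing cluster whose multipliers vanish has $\bs\Gamma_\alpha=\bs0$.
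\end{remark}

\subsection{Decentralized Stability Certification}

For singleton clusters every line is a tie line, and $\Lambda_i=\sum_{k\in\N_i}a_{ik}(1+\rho_{ik})/d_i$.

\begin{corollary}[Node-level criterion]\label{cor:node}
Under Assumptions \ref{as:net} and \ref{as:op}, the network is stable if, for some tie weights, every node satisfies
\begin{equation}\label{eq:node}
\frac1{\kQ}+2b_{ii}V_i>\sum_{k\in\N_i}\frac{b_{ik}V_k(1+\rho_{ik})}{\cos\theta_{ik}} .
\end{equation}
\end{corollary}

We do not claim this corollary as new. With unit weights and no shunts it is the strict form of the droop bound of \cite{Niehues}, and the line-wise allocations of \cite{Wang} correspond to other weights. What Theorem~\ref{thm:main} adds at this resolution is an exact test when some nodes violate \eqref{eq:node}.

\begin{proposition}[Number of failing modes]\label{prop:count}
Let Assumptions \ref{as:net} and \ref{as:op} hold.
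\begin{itemize}
\item[(a)] Merging two adjacent clusters, with the remaining weights unchanged, increases neither $r$ nor $\max_\alpha\Lambda_\alpha$.
\item[(b)] However the weights are extended to the internal lines, $r$ is at most the number of nodes that violate \eqref{eq:node}.
\item[(c)] If the network is stable and $q_\alpha\ge1$ nodes of $\A_\alpha$ are incident to tie lines, then $\nu_\alpha\le2q_\alpha-1$.
\end{itemize}
\end{proposition}

Part (c) lets a cluster with too many failing modes declare on its own that the network is not stable.

\subsection{Comparison and Interpretation of the Indices}

We first recall the certificate of \cite{RG}. Put
\[
h_i=\frac{1}{V_i}\Big(\frac1{\kQ}+2b_{ii}V_i-\sum_{k\in\N_i}b_{ik}V_k\Big).
\]
That certificate requires $h_i>0$ and uses the gains $\gamma_{ik}=b_{ik}/(h_i\zeta_{ik})$, for normalization weights $\zeta_{ik}>0$ with $\sum_{k\in\N_i}\zeta_{ik}=1$. A cluster passes if the product of the gains is below one along every simple directed cycle inside it, and along every simple path that starts in it and leaves it at the last step.

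\begin{proposition}[Comparison with cyclic small gain]\label{prop:RG}
Under Assumption \ref{as:net}, consider the decoupled model with $\rho_{ik}=V_i/V_k$. A cluster that passes the test of \cite[Theorem~1]{RG} for some normalization has $\Lambda_\alpha<1$.
\end{proposition}

So a single explicit choice of weights, which needs no negotiation, covers all normalizations at once. To see how much optimized weights achieve, let $\Lambda_{\rm loc}$ be the minimum of $\max_\alpha\Lambda_\alpha$ over all tie weights. This is a convex problem in the variables $\log\rho_{ik}$. Let $\Lambda_*$ be the index of the partition with one cluster. By Lemma~\ref{lem:H} and \eqref{eq:reduce}, stability is equivalent to $\Lambda_*<1$, which is the centralized test of \cite{Bacic}.

\begin{theorem}[Tightness of the local case]\label{thm:tight}
Let Assumptions \ref{as:net} and \ref{as:op} hold. Let $\bar c$ be the least value of $\cos\theta_{ik}$ over the lines that lie on a simple cycle containing a tie line, with $\bar c=1$ if there is no such cycle. Then
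\[
\bar c^{\,2}\Lambda_{\rm loc}\le\Lambda_*\le\Lambda_{\rm loc}.
\]
If $\bar c=1$, the network is stable if and only if $r=0$ for some tie weights. This applies to every partition of the decoupled model, and to the coupled model whenever all tie lines are bridges.
\end{theorem}

In \cite{RG}, exactness for the decoupled model is obtained only for the partition with one cluster.

\section{Optimality of the Local Test}\label{sec:opt}

The numbering of the failing modes is the only ingredient of Theorem~\ref{thm:main} that neighbors cannot check among themselves. We now determine what can be certified without such an ingredient.

\begin{definition}[Cluster tests]\label{def:test}
An \emph{instance} is a network satisfying Assumptions \ref{as:net} and \ref{as:op}, with a partition into connected clusters and a label $\ell_{ik}$ from an arbitrary fixed set on each ordered tie line. The \emph{signature} of $(i,k)$ is
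\[
\sigma(i,k)=(b_{ik},V_i,\phi_i,\ell_{ik},V_k,\phi_k,\ell_{ki}),
\]
and its reverse is $\overline{\sigma(i,k)}=\sigma(k,i)$. The \emph{view} of a cluster, taken up to renaming its nodes, consists of its internal lines with their susceptances and, at each of its nodes, the values $b_{ii},V_i,\phi_i,\kP,\kQ,\tP,\tQ$ and the multiset of signatures of the incident tie lines.

A \emph{cluster test} is any set of views. It \emph{accepts} an instance if it contains the views of all its clusters. It is \emph{sound} if every instance that it accepts is stable.
\end{definition}

Constant labels describe tests without communication. General labels can hold negotiated multipliers or whole transcripts of messages. Soundness is required for all labels, so a name carried in a label cannot be trusted to be unique. A view also does not say which tie lines end at a common node or cluster. The conditions of \cite{RG,Siahaan,Niehues,Wang} use neither kind of information.

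\begin{theorem}[Every sound test is dominated]\label{thm:complete}
For every sound cluster test there is a positive function $\varrho$ of the signature, with $\varrho(\sigma)\varrho(\bar\sigma)=1$, such that the weights $\rho_{ik}=\varrho(\sigma(i,k))$ give $\Lambda_\alpha\le1$ for all clusters of all accepted instances.

If each view in the test remains in it when its gains $\kQ$ are multiplied by some factor greater than one, then $\Lambda_\alpha<1$.
\end{theorem}

Conversely, for each such $\varrho$ the condition $\Lambda_\alpha<1$ is a sound test, by Theorem~\ref{thm:main}(i). Thus one number per tie line suffices, and no sound cluster test accepts a partitioned network with $\Lambda_{\rm loc}>1$. The same function $\varrho$ serves all accepted instances, so a test without communication is dominated by a local test without communication.

\begin{remark}
The proof relies on the rotational symmetry of the clusters. For general quadratic subsystems with two-dimensional ports, a common boundary form need not exist. Take $\bs A_1=\bs I_2$, $\bs A_2=\left[\begin{smallmatrix}2&6/5\\6/5&2\end{smallmatrix}\right]$, $\bs B_1=\diag(1,0)$ and $\bs B_2=\diag(0,1)$. Every pairing $\bs A_i-\bs B_j$ is positive semidefinite. Yet no $\bs X$ satisfies $\bs B_j\preceq\bs X\preceq\bs A_i$ for all $i,j$, because $\bs B_1,\bs B_2\preceq\bs X\preceq\bs A_1$ forces $\bs X=\bs I_2\not\preceq\bs A_2$.
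\end{remark}

\section{Examples}\label{sec:ex}

The examples are solved in closed form. They have unit line susceptances and no shunts, and $\kappa_i=1/\kQ$.

\subsection{Two Nodes: Decoupling Can Be Unsafe}

Let $V_1=V_2=1$, $\theta_{12}=\theta\ne0$ and $\kappa_1=\kappa_2=\kappa$. The gains of \cite{RG} are $\gamma_{12}=\gamma_{21}=1/(1+\kappa)$, so that certificate holds for every droop gain. With unit weights, our indices are $2/((\kappa+2)\cos\theta)$, and $\Lambda_*$ has the same value. The coupled network is stable exactly when $\kappa>2/\cos\theta-2$.

\subsection{Three Nodes: An Unbounded Gain in the Decoupled Model}

Take the path $1$--$2$--$3$ with zero angles, voltages $(1-\delta,1,1)$ with $0<\delta<1/2$, a common $\kappa$, and clusters $\{1,2\}$ and $\{3\}$. Then $h_1=(\kappa+1-2\delta)/(1-\delta)$, $h_2=\kappa+2+\delta$ and $h_3=\kappa+1$.

The test of \cite{RG} requires $\gamma_{12}\gamma_{21}<1$ and $\gamma_{12}\gamma_{23}<1$. For any normalization this forces $h_1h_2>2$, that is,
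\[
\kappa^2+(3-\delta)\kappa>\delta+2\delta^2 .
\]
By \eqref{eq:z} below, our local test with $\rho_{ik}=V_i/V_k$ holds exactly when $h_1(h_2-1)>1$, that is,
\[
\kappa^2+(2-\delta)\kappa>2\delta^2 .
\]
The first inequality fails for droop gains of at least $3/\delta$. The second holds for all droop gains up to $1/(2\delta^2)$. The ratio is unbounded as $\delta\to0$.

\subsection{A Loaded Ring: Beyond Every Node-Level Test}

Take the ring $1$--$2$--$3$--$4$--$1$ with unit voltages, angles $(2\pi/3,\pi/3,0,\pi/3)$ and $\kappa_1=\kappa_3=\kappa_4=10$. By \eqref{eq:g},
\begin{equation}\label{eq:ring}
\min_{\bs\psi}H=\sum_i\kappa_iu_i^2-4(u_1+u_3)(u_2+u_4)+\tfrac32(u_2-u_4)^2 .
\end{equation}
Minimizing further over $u_1,u_3,u_4$ leaves $(\kappa_2+22/107)u_2^2$. The ring is therefore stable for every $k_{\mathrm Q_2}$.

For singleton clusters, $\Lambda_{\rm loc}\le1$ implies $\sum_id_iu_i^2\ge\sum_{\mathcal E}a_{ik}(u_i+u_k)^2$. This says that \eqref{eq:ring} is nonnegative without its last term, which forces $\kappa_2\ge20/23$. By Theorem~\ref{thm:complete}, no sound cluster test accepts the singleton partition when $k_{\mathrm Q_2}>23/20$.

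Theorem~\ref{thm:main} succeeds at the same resolution. For unit weights and $\kappa_2\le4$, only node $2$ fails, so $r=1$ and $\bs C_2\bs x_2=\sqrt8\,u_2$. The formula for the optimal multipliers in the Appendix gives
\[
\Omega_*=\frac{8}{8+\kappa_2+22/107}<1 .
\]

Now join any number of copies of the ring into a connected network by lines between equally numbered nodes, and let each ring be a cluster. With unit weights these lines leave $H_\alpha$ unchanged, so $r=0$ for every $k_{\mathrm Q_2}$. The limit $23/20$ for singleton clusters persists, as one sees by repeating the same $\bs u$ in every ring.

\section{Conclusions}\label{sec:concl}

For lossless, reciprocal droop networks with line angles below $\pi/2$, stability of the coupled linearization can be verified exactly, cluster by cluster, on any partition. The coordination needed is measured by the number of modes that fail a local eigenvalue test. That local test contains the cyclic small-gain certificate on the decoupled model, and it is optimal among the tests of Definition~\ref{def:test} up to its boundary case. Line losses and line dynamics are not covered. Nor have we determined the best local test for clusters that know which of their tie lines share a far end.

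\section{Appendix (Proofs)}

\subsection{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Along \eqref{eq:lin}, the function $E=H+\sum_i(\tP/\kP)\,\delta\omega_i^2$ satisfies
\[
\dot E=-2\sum_i\delta\omega_i^2/\kP-2\sum_i(\tQ V_i/\kQ)\,\dot u_i^2 .
\]
If $\dot E\equiv0$ on a trajectory, then $\delta\bs\omega\equiv\bs0$, $\bs x$ is constant and $\nabla H(\bs x)=\bs0$, so $H(\bs x)=0$. If $H$ is positive off the rotations, LaSalle's principle therefore gives stability. Conversely, suppose the network is stable and $H(\bs x)\le0$. Start from $\bs x$ with $\delta\bs\omega=\bs0$. Then $E$ is nonincreasing, starts at a nonpositive value and tends to zero, so $E\equiv0$. The trajectory is constant, and $\bs x$ must be a rotation.
\end{proof}

Since $\bs S_\alpha\succeq\bs W_\alpha$, testing with $\bs u=\bs e_i$ gives
\begin{equation}\label{eq:coerce}
\Lambda_\alpha\ge a_{ik}\rho_{ik}/d_i,\qquad(i,k)\in\T_\alpha .
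\end{equation}

\begin{lemma}[Balanced modes]\label{lem:bal}
Consider finitely many partitioned networks. Let $\sigma$ map their ordered tie lines onto a set with an involution, with $\sigma(k,i)=\overline{\sigma(i,k)}$. Over weights of the form $\rho_{ik}=\varrho(\sigma(i,k))$, the function $\max_\alpha\Lambda_\alpha$ attains a minimum $\lambda$. For minimizing weights there are vectors $\bs x^1,\dots,\bs x^J$, with $\bs x^j$ supported on one cluster $\alpha_j$, such that
\[
\sum_j\sum_id_i(u_i^j)^2=1,\qquad\sum_jG_{\alpha_j}(\bs x^j)=\lambda,\qquad \eta(\sigma)=\eta(\bar\sigma)\ \text{ for all }\sigma,
\]
where $\eta(\sigma)=\sum_j\sum_{(i,k):\,\sigma(i,k)=\sigma}a_{ik}\rho_{ik}(u_i^j)^2$.
\end{lemma}

\begin{proof}
Use one variable $s=\log\varrho(\sigma)=-\log\varrho(\bar\sigma)$ for each pair $\sigma\ne\bar\sigma$. If $\sigma=\bar\sigma$, then $\varrho(\sigma)=1$ and the last identity is trivial. The objective is the maximum of the smooth functions $\bs u^\top\bs S_\alpha\bs u$ of these variables, over the compact set of pairs $(\alpha,\bs u)$ with $\bs u^\top\bs D_\alpha\bs u=1$. It is continuous, and it is coercive by \eqref{eq:coerce}, so it has a minimizer.

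At a minimizer, the convex hull of the gradients of the active functions contains zero. Otherwise a separating direction would decrease the objective, by Danskin's formula for the directional derivative of a maximum \cite{Danskin}. Take a finite convex combination of active gradients that equals zero. Multiply each $\bs u$ by the square root of its coefficient, and set $\bs\psi=-\bs L_\alpha^\dagger\bs N_\alpha\bs u$. The first two identities follow. The component of the combined gradient belonging to $\{\sigma,\bar\sigma\}$ is $\eta(\sigma)-\eta(\bar\sigma)$, which gives the third.
\end{proof}

For compactly supported measures of equal mass, let $\W^2(\mu,\mu')$ be the least value of $\int\|z-z'\|^2$ over their couplings. We use three standard facts \cite{Villani}. First, $\W$ is a metric. Second, it is continuous under weak convergence of measures supported in a fixed compact set. Third, for two sums of equally many equal point masses, the optimum is attained by a bijection.

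\begin{lemma}[Averaging over rotations]\label{lem:rot}
Let $\mu,\mu'$ be compactly supported measures of equal mass on $\R^2$, both invariant under $z\mapsto-z$. Let $\hat\mu,\hat\mu'$ be their projections onto the first axis, and let $\upsilon_M$ be the uniform probability measure on $\{0\}\times[-M,M]$. Then
\[
\limsup_{M\to\infty}\W(\mu*\upsilon_M,\mu'*\upsilon_M)\le\W(\hat\mu,\hat\mu').
\]
\end{lemma}

\begin{proof}
Let $\mu$ have mass $|\mu|$ and support in $[-B,B]^2$, and let $M>B$. The measures $\mu*\upsilon_M$ and $\hat\mu*\upsilon_M$ coincide on the strip $|z_2|\le M-B$. Each has mass $|\mu|B/M$ outside the strip. By symmetry, half of this mass lies in the square $[-B,B]\times[M-B,M+B]$, and half in its reflection. Coupling within each square gives $\W^2(\mu*\upsilon_M,\hat\mu*\upsilon_M)\le8B^3|\mu|/M\to0$. The same holds for $\mu'$. Adding a common shift to both sides of a coupling shows that $\W(\hat\mu*\upsilon_M,\hat\mu'*\upsilon_M)\le\W(\hat\mu,\hat\mu')$. The triangle inequality completes the proof.
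\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\bs\Delta_{ik}\bs x=\bs p_{ik}-\bs p_{ki}$ and $\bs C\bs x=\sum_\alpha\bs E_\alpha^\top\bs C_\alpha\bs x_\alpha$, and define
\[
K(\bs x)=\sum_\alpha\bs x_\alpha^\top\bs K_\alpha\bs x_\alpha+\sum_{\text{tie lines}}\|\bs\Delta_{ik}\bs x\|^2 .
\]
By \eqref{eq:split}, $H(\bs x)=K(\bs x)-\|\bs C\bs x\|^2$. Also $K\ge0$. If $K(\bs x)=0$, then each $\bs x_\alpha$ is a multiple of $\bs o_\alpha$, and the second entry of $\bs\Delta_{ik}\bs x$ shows that adjacent clusters have the same multiple. So the kernel of $\bs K$ consists exactly of the rotations. If $r=0$, then $H=K$, and Lemma~\ref{lem:H} proves (i).

\emph{Sufficiency in (ii).} Let the multipliers satisfy \eqref{eq:bal}, and put $\bs\Gamma=\sum_\alpha\bs\Gamma_\alpha$. Because $\bs Y_{ki}=-\bs Y_{ik}$, every $\bs\xi\in\R^r$ satisfies
\[
\bs\xi^\top\bs C\bs x=\sum_\alpha(\bs F_\alpha\bs\xi)^\top\bs x_\alpha+\sum_{\text{tie lines}}(\bs Y_{ik}\bs\xi)^\top\bs\Delta_{ik}\bs x .
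\]
By \eqref{eq:bal}, $\bs F_\alpha\bs\xi$ lies in the range of $\bs K_\alpha$. Hence $(\bs F_\alpha\bs\xi)^\top\bs x_\alpha$ is the inner product of $(\bs K_\alpha^\dagger)^{1/2}\bs F_\alpha\bs\xi$ and $\bs K_\alpha^{1/2}\bs x_\alpha$. Each tie line occurs in two of the sets $\T_\alpha$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(\bs\xi^\top\bs C\bs x)^2\le(\bs\xi^\top\bs\Gamma\bs\xi)\,K(\bs x).
\end{equation}
It follows that $H\ge(1-\lambda_{\max}(\bs\Gamma))K$, so $\bs\Gamma\prec\bs I_r$ implies stability. Summing \eqref{eq:inter} over the clusters cancels the matrices $\bs X_{\alpha\beta}$ and yields exactly this inequality.

\emph{Optimal multipliers.} Since $\bs C$ annihilates rotations, $\bs Z=\bs K^\dagger\bs C^\top$ solves $\bs K\bs Z=\bs C^\top$. Choose $\bs Y_{ik}=\bs\Delta_{ik}\bs Z$. The block row of $\bs K\bs Z=\bs C^\top$ belonging to cluster $\alpha$ then reads $\bs F_\alpha=\bs K_\alpha\bs Z_\alpha$. Thus \eqref{eq:bal} holds, and these multipliers give
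\[
\sum_\alpha\bs\Gamma_\alpha=\bs Z^\top\bs K\bs Z=\bs C\bs K^\dagger\bs C^\top=:\bs\Gamma_* .
\]
Taking $\bs x=\bs Z\bs\xi$ in \eqref{eq:CS} shows that $\bs\Gamma\succeq\bs\Gamma_*$ for all multipliers satisfying \eqref{eq:bal}.

\emph{Necessity in (ii).} Let $\bs\xi$ be a unit eigenvector of $\bs\Gamma_*$ for $\Omega_*$, and let $\bs x=\bs Z\bs\xi$. Then $K(\bs x)=\Omega_*$ and $H(\bs x)=\Omega_*-\Omega_*^2$. If $\Omega_*\ge1$, then $\bs x$ is not a rotation and $H(\bs x)\le0$. Stability therefore implies $\bs\Gamma_*\prec\bs I_r$.

With the optimal multipliers, the symmetric matrices
\[
\bs R_\alpha=\bs E_\alpha^\top\bs E_\alpha-\bs\Gamma_\alpha-(\bs I_r-\bs\Gamma_*)/m
\]
sum to zero. Fix a spanning tree of the graph of clusters. For a tree edge $\{\alpha,\beta\}$, let $\bs X_{\alpha\beta}$ be the sum of these matrices over the side of the tree containing $\alpha$. On other edges let it be zero. Then $\bs X_{\alpha\beta}=-\bs X_{\beta\alpha}$ and $\sum_\beta\bs X_{\alpha\beta}=\bs R_\alpha$. Hence \eqref{eq:inter} holds, with slack $(\bs I_r-\bs\Gamma_*)/m\succ0$.\qed

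\subsection{Proofs of Propositions~\ref{prop:count} and \ref{prop:RG}}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
As in \eqref{eq:split}, the form of the merged cluster is $H_\alpha+H_\beta$ plus squares. Minimizing over the angles shows that its matrix $\bs S$ satisfies $\bs S\preceq\diag(\bs S_\alpha,\bs S_\beta)$. The min--max principle gives (a). Every partition into connected clusters arises from singletons by such merges, which gives (b).

For (c), note from \eqref{eq:reduce} that $H_\alpha\le0$ on the span of $\bs o_\alpha$ and the vectors $\col(-\bs L_\alpha^\dagger\bs N_\alpha\bs v_j,\bs v_j)$ with $\mu_j\ge1$. This span has dimension $\nu_\alpha+1$. If $\nu_\alpha+1>2q_\alpha$, it contains a nonzero vector whose two entries vanish at each of the $q_\alpha$ boundary nodes. Its extension by zero is not a rotation and has $H\le0$ by \eqref{eq:split}. This contradicts Lemma~\ref{lem:H}.
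\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:RG}]
With zero angles, $\bs N_\alpha=\bs0$ and $d_i-\sum_{k\in\N_i}w_{ik}=V_i^2h_i$. For $z_i=V_iu_i$ and $\rho_{ik}=V_i/V_k$ we obtain
\begin{equation}\label{eq:z}
\bs u^\top(\bs D_\alpha-\bs S_\alpha)\bs u=\sum_{i\in\A_\alpha}\Big(h_i-\sum_{k\in\N_i\setminus\A_\alpha}b_{ik}\Big)z_i^2-2\sum_{\{i,k\}\in\mathcal E_\alpha}b_{ik}z_iz_k .
\end{equation}
Choose $\varepsilon>0$ so that the gains $\tilde\gamma_{ik}=(1+\varepsilon)\gamma_{ik}$ still pass the test. Consider walks that start at $i\in\A_\alpha$ and stay in $\A_\alpha$, except possibly at their last node. Length zero is allowed. Give a walk the product of its gains $\tilde\gamma$ as its value, multiplied by $\varepsilon'>0$ if it ends inside $\A_\alpha$. Deleting a cycle does not lower the value, so the largest value $y_i$ is attained on a simple path. For small $\varepsilon'$, the path condition gives $0<y_i<1$.

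Put $y_k=1$ for $k\notin\A_\alpha$. Prepending a line to a walk shows that $y_i\ge\tilde\gamma_{ik}y_k$ for $k\in\N_i$. Hence
\[
\sum_{k\in\N_i}b_{ik}y_k=h_i\sum_{k\in\N_i}\zeta_{ik}\gamma_{ik}y_k<h_iy_i .
\]
Dividing by $y_i$ and using $y_i<1$ gives
\[
h_i-\sum_{k\in\N_i\setminus\A_\alpha}b_{ik}>\sum_{k\in\N_i\cap\A_\alpha}b_{ik}\frac{y_k}{y_i}.
\]
Since $2z_iz_k\le(y_k/y_i)z_i^2+(y_i/y_k)z_k^2$, the form \eqref{eq:z} is positive definite. Thus $\Lambda_\alpha<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

The upper bound follows from Proposition~\ref{prop:count}(a). For the lower bound, apply Lemma~\ref{lem:bal} with $\sigma(i,k)=(i,k)$. Collect the modes into vectors $U_i=(u_i^j)_j$ and $\Psi_i=(\psi_i^j)_j$ in $\R^J$, and extend $g_{ik}$ to such vectors by summing over $j$. On a tie line the lemma gives $\rho_{ik}\|U_i\|^2=\rho_{ki}\|U_k\|^2$, so that
\[
(1+\rho_{ik})\|U_i\|^2+(1+\rho_{ki})\|U_k\|^2=(\|U_i\|+\|U_k\|)^2 .
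\]
Therefore $\sum_id_i\|U_i\|^2=1$ and
\begin{equation}\label{eq:loc}
\Lambda_{\rm loc}=\sum_{\text{internal lines}}g_{ik}(\Psi,U)+\sum_{\text{tie lines}}a_{ik}(\|U_i\|+\|U_k\|)^2 .
\end{equation}
By \eqref{eq:g}, the term of any line in \eqref{eq:loc} is at most $a_{ik}(\|U_i\|+\|U_k\|)^2$.

We construct $(\Psi',U')$ with $\|U_i'\|=\|U_i\|$ for all $i$. Decompose the graph into blocks, that is, bridges and maximal $2$-connected subgraphs. Order them so that each block after the first meets the union of its predecessors in exactly one node $o$. In the first block, choose any node $o$ and keep its values. Extend the construction to each block as follows.

\emph{Case 1: the block contains no tie line.} Choose an orthogonal matrix $O$ with $OU_o=U_o'$, and set $U_i'=OU_i$. If the terms of the block in \eqref{eq:loc} have a nonnegative sum, set $\Psi_i'=\Psi_o'+O(\Psi_i-\Psi_o)$, which preserves them. Otherwise set $\Psi_i'=\Psi_o'$, which makes every $g_{ik}(\Psi',U')$ in the block nonnegative.

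\emph{Case 2: the block contains a tie line.} Choose a unit vector $e$ with $U_o'=\|U_o\|e$, and set $U_i'=\|U_i\|e$. If the block is a bridge, choose the new $\Psi_i'$ so that the last square in \eqref{eq:g} vanishes. The term of the bridge is then preserved. Otherwise set $\Psi_i'=\Psi_o'$, which gives $g_{ik}(\Psi',U')=c_{ik}^2a_{ik}(\|U_i\|+\|U_k\|)^2$. Any two lines of a $2$-connected graph lie on a common simple cycle, so $c_{ik}\ge\bar c$ throughout the block.

In each block, the sum of the $g_{ik}(\Psi',U')$ is thus at least $\bar c^{\,2}$ times the contribution of the block to \eqref{eq:loc}. Applying the definition of $\Lambda_*$ to each of the $J$ coordinates yields
\[
\bar c^{\,2}\Lambda_{\rm loc}\le\sum_{\mathcal E}g_{ik}(\Psi',U')\le\Lambda_*\sum_id_i\|U_i'\|^2=\Lambda_* .
\]
The remaining assertions follow, since stability is equivalent to $\Lambda_*<1$.\qed

\subsection{Proof of Theorem~\ref{thm:complete}}

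We first treat a finite family of accepted instances. Apply Lemma~\ref{lem:bal} with $\sigma$ the signature map, and suppose that $\lambda>1$. Then $\sum_jH_{\alpha_j}(\bs x^j)=1-\lambda<0$. From copies of the clusters we will assemble an accepted instance that is not stable. The states of the copies are chosen so that the squares in \eqref{eq:split} are negligible.

\medskip\noindent\emph{Step 1: matching the voltage entries.}
For $R>1$, let $\pi_R$ be the measure with density $|\xi|^{-3}/J$ on $1\le|\xi|\le R$. Its mass is less than $1/J$, and its second moment is $(2/J)\log R$. For each cluster $\alpha$, add the images of $\pi_R$ under the maps $\xi\mapsto\xi\bs x^j$ with $\alpha_j=\alpha$. Complete the sum to a probability measure $\chi_\alpha$ by an atom at zero. Then
\begin{equation}\label{eq:neg}
\sum_\alpha\int H_\alpha\,d\chi_\alpha=-\frac2J(\lambda-1)\log R .
\end{equation}
For a signature $\sigma$, let $m_\sigma$ be the sum, over the ordered tie lines $(i,k)$ with that signature, of the law of $\bs p_{ik}$ under the measure $\chi_\alpha$ of the cluster containing $i$. This measure on $\R^2$ is symmetric and compactly supported. It has the same mass as $m_{\bar\sigma}$, because reversal is a bijection between the two sets of lines.

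Apart from an atom at zero, the projection $\hat m_\sigma$ is a sum of densities $q^2|y|^{-3}/J$ on $q\le|y|\le qR$. There is one for each $j$ and each line of signature $\sigma$ with $q=\sqrt{a_{ik}\rho_{ik}}\,|u_i^j|\ne0$. Let $q_-$ and $q_+$ be the least and greatest of these numbers over all signatures, and take $R>q_+/q_-$. (If there are none, all projections are concentrated at zero and \eqref{eq:cost} below is trivial.)

On $q_+\le|y|\le q_-R$, the density of $\hat m_\sigma$ is $\eta(\sigma)|y|^{-3}/J$. By Lemma~\ref{lem:bal}, it equals that of $\hat m_{\bar\sigma}$. The rest of $\hat m_\sigma$ has second moment $(2/J)\,\eta(\sigma)\log(q_+/q_-)$. Couple the common part identically and the rest arbitrarily, and use $(y-y')^2\le2y^2+2y'^2$. This gives
\begin{equation}\label{eq:cost}
\sum_\sigma\W^2(\hat m_\sigma,\hat m_{\bar\sigma})\le C_0,
\end{equation}
with $C_0$ independent of $R$. Fix $R$ so large that $(4/J)(\lambda-1)\log R>C_0+1$.

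\medskip\noindent\emph{Step 2: matching the angle entries.}
Add to the random state of each cluster an independent multiple of $\bs o_\alpha$, uniform on $[-M,M]$. This does not change $H_\alpha$, so \eqref{eq:neg} still holds. It replaces $m_\sigma$ by its convolution with $\upsilon_{M'}$, where $M'=\sqrt{w_{ik}c_{ik}}\,M$. The number $M'$ is determined by $\sigma$ and is the same for $\bar\sigma$. By Lemma~\ref{lem:rot} and \eqref{eq:cost}, we can fix $M$ so that the new measures, again denoted $\chi_\alpha$ and $m_\sigma$, satisfy
\[
\sum_\sigma\W^2(m_\sigma,m_{\bar\sigma})\le C_0+1 .
\]

\medskip\noindent\emph{Step 3: assembling a network.}
For each $\alpha$, choose $N$ points in the support of $\chi_\alpha$ whose empirical measures converge weakly to $\chi_\alpha$ as $N\to\infty$. Take $N$ left copies and $N$ right copies of every cluster, with their tie lines cut in half. On each side, give the copies these points as states.

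For each $\sigma$, there are as many left half-lines of signature $\sigma$ as right half-lines of signature $\bar\sigma$. Join them by a bijection that minimizes the sum of the squares $\|\bs p_{ik}-\bs p_{ki}\|^2$. The two halves of each new line agree on its susceptance, end phasors and labels, and their weights are reciprocal. Hence \eqref{eq:split} holds for the new network. For the chosen state,
\[
\lim_{N\to\infty}\frac HN=2\sum_\alpha\int H_\alpha\,d\chi_\alpha+\sum_\sigma\W^2(m_\sigma,m_{\bar\sigma})<0 .
\]
Fix $N$ with $H<0$.

The new network may have parallel lines. If it has $T\ge1$ tie lines, number them $1,\dots,T$, and take $T$ copies of the network and its state, indexed modulo $T$. Let line $\tau$ join its left end in copy $j$ to its right end in copy $j+\tau$. This multiplies $H$ by $T$ and leaves at most one line between any two clusters.

Some connected component now has $H<0$. It is a union of clusters, because clusters are connected. Each of its nodes has the same data, line susceptances and neighboring phasors as the node from which it was copied. So the component is an instance, and all its views belong to the test. It is not stable, by Lemma~\ref{lem:H}. This contradicts soundness, and therefore $\lambda\le1$ for every finite family.

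\medskip\noindent\emph{Step 4: all accepted instances.}
For each signature $\sigma$ that occurs in an accepted instance, fix such an instance $I_\sigma$, with $I_{\bar\sigma}=I_\sigma$. Apply \eqref{eq:coerce} at both ends of a line of signature $\sigma$. This gives a constant $B_\sigma=B_{\bar\sigma}\ge0$ such that $|\log\varrho(\sigma)|\le B_\sigma$ whenever $\varrho$ makes all indices of $I_\sigma$ at most one. The reciprocal functions $\varrho$ obeying all these bounds form a compact space, by Tychonoff's theorem. Each accepted instance defines a closed subset of it, by the requirement that its indices be at most one.

Finitely many of these subsets always intersect. To see this, enlarge the finite family by the instances $I_\sigma$ for the signatures that it contains, and apply Steps 1--3. Then reset $\varrho$ to $1$ on all signatures outside the original family. By compactness, one function $\varrho$ lies in all the subsets. On signatures that never occur, put $\varrho=1$.

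Finally, suppose that the gains $\kQ$ of a cluster can be multiplied by a factor greater than one without leaving the test. Doing so changes no signature and no other view, and it leaves $G_\alpha$ unchanged. It replaces each $d_i$ in the cluster by some $d_i'<d_i$. The modified instance is accepted, so $G_\alpha\le\sum_id_i'u_i^2<\sum_id_iu_i^2$ for $\bs u\ne\bs0$. Hence $\Lambda_\alpha<1$.\qed

\end{document}
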